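# ON UNIVERSAL TEMPERATURE SCHEDULES FOR PARALLEL LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far Löwe's randomized parallel local search, run in discrete time, can be accelerated by universal schedules, which need not be monotone but must converge on every landscape. One such schedule, infinitely hot at every second step, attains the optimal exponent of monotone simulated annealing on the square of the neighborhood graph. It beats all monotone schedules if neighbors have distinct energies and some local minimum is not global. No universal schedule has a better exponent on a landscape with two local minima, and none converges faster than every power if the square of the graph has a trap. With three local minima a further unbounded gain is possible, and no universal schedule is best on all landscapes.

*Key words and phrases.* Markov chains, Parallel local search, Non-monotone schedules, Convergence exponent, Lower bounds.

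## 1. Introduction

Consider the task of minimizing a function $U$ on the vertex set $X$ of a finite connected graph $G$. Simulated annealing (SA) inspects one neighbor of the current vertex per step. The randomized parallel local search of Löwe [L] inspects all of them, and draws the next vertex from the Gibbs distribution at inverse temperature $\beta_t$ on the closed neighborhood. Löwe bounded the spectral gap of this chain by the method of Holley and Stroock [HS88]. He deduced convergence, at a polynomial rate, for a logarithmically increasing $\beta_t$.

For increasing schedules the best rate is known. Catoni [C92] showed that the least probability with which SA misses the minimum at time $T$ is $T^{-1/D+o(1)}$, where $D$ is the difficulty of the landscape. Trouvé [T96] extended this to a class of chains that contains parallel local search. Cot and Catoni [CC98] attained the exponent with piecewise constant schedules that use no information on the landscape. Recently Fukushima-Kimura and Sakai [FS26] found that the parallel trials of the Digital Annealer leave the difficulty of SA unchanged.

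Less is known without monotonicity. Hajek and Sasaki [HaS89] gave instances on which monotone cooling is not optimal for SA, and Chen et al. [CMRW23] proved lower bounds for all schedules on specially constructed instances. Repeated heating and quenching is also used as a heuristic [M97]. But a schedule tailored to one landscape may fail on another.

We therefore allow arbitrary schedules, depending on the horizon $T$, and require only that the error tend to zero on every landscape. We call such schedules *universal*. Let $D_0$ be Catoni's difficulty of $U$ on the graph $G^2$, which joins vertices at distance at most two. We prove the following.

1. One universal schedule has error at most $T^{-1/D_0+o(1)}$ whenever $D_0>0$, and exponentially small error whenever $D_0=0$. If neighbors have distinct energies and some local minimum is not global, this strictly improves on the best monotone exponent.
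2. On every landscape with two local minima and $D_0>0$, every universal schedule has error at least $T^{-1/D_0-o(1)}$.
3. On every landscape with $D_0>0$, every universal schedule has error at least an explicit power of $T$. On a family of examples this bound on the exponent is asymptotically sharp up to a factor 4.
4. With three local minima the exponent $1/D_0$ can be exceeded by an arbitrary factor. There are two landscapes on which no universal schedule is simultaneously optimal.

We do not determine the best exponent for a given landscape with three or more local minima. Also, we attach the temperature to the step number, as in the introduction of [L]. The analysis in [L] inserts exponential waiting times, and we make no claim about schedules that are functions of that continuous time.

Several ingredients have a history. A blind step followed by a Gibbs step is the construction behind the Hamming ball sampler of Titsias and Yau [TY17]. Barriers measured at the lower end of an edge, as in $D_0$, occur in Choi's continuous-time annealing [Ch19], whose jump rates are unbounded. Our bounds for universal schedules pass to a second instance with a different optimum, as Lai and Robbins [LR85] did for bandits.

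Section 2 fixes the notation and Section 3 treats alternating temperatures. The lower bounds for universal schedules are proved in Section 4, and Section 5 contains the examples.

## 2. The Model

A *landscape* $L=(X,q,U)$ consists of a set $X$ with $n$ elements, a non-constant function $U$, and an irreducible transition matrix $q$ that is reversible for a probability $\pi$. Put $\alpha(x,y)=\pi(x)q(x,y)$. We assume $q(x,x)>0$, so that the current vertex takes part in the selection. Except in auxiliary landscapes we normalize $\min U=0$. We write $U_{\min}$ for the set of minimizers and $\mathcal N[x]=\{y:q(x,y)>0\}$. The kernel of [L] is

$$q_\beta(x,y)=\frac{q(x,y)e^{-\beta U(y)}}{\sum_v q(x,v)e^{-\beta U(v)}} .$$

A *schedule* assigns numbers $\beta_1,\dots,\beta_T\ge0$ to each horizon $T$. The chain moves from $Y_{t-1}$ to $Y_t$ according to $q_{\beta_t}$, and its error is

$$\varepsilon_T(L)=\max_x P^x(Y_T\notin U_{\min}).$$

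The schedule is *universal* if $\varepsilon_T(L)\to0$ for all $L$. It is *monotone* if always $\beta_t\le\beta_{t+1}$, and *interlaced* if always $\beta_t\le\beta_{t+2}$. We put $\sigma_t=\beta_{t-1}+\beta_t$. The signs $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $T$, on times or on temperatures.

Let $\kappa_x$ minimize $U$ on $\mathcal N[x]$. The *cost* of the move from $x$ to $y\in\mathcal N[x]$ is $c(x,y)=U(y)-U(\kappa_x)$. If $p$ is the least positive entry of $q$, then

$$p\,e^{-\beta c(x,y)}\le q_\beta(x,y)\le p^{-1}e^{-\beta c(x,y)}. \tag{1}$$

Moves of cost zero are called *free*. All other moves cost at least $\delta$, the least positive difference of two values of $U$.

A *local minimum* is a vertex without a strictly lower neighbor. Staying at a local minimum is free, and from any other vertex a free move lowers $U$. Hence, if $Y_0$ is a local minimum,

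$$P(Y_t\text{ is a local minimum})\ge p^n\qquad\text{for all }t. \tag{2}$$

For $\theta\in[0,1]$ define the *level* of an edge or loop $\{x,y\}$ as

$$(1-\theta)\min(U(x),U(y))+\theta\max(U(x),U(y)).$$

For $x\notin U_{\min}$ let $h_\theta(x)$ be the least $h$ such that edges of level at most $h$ connect $x$ to $U_{\min}$. Put

$$D_\theta=\max_{x\notin U_{\min}}\Big(\frac{h_\theta(x)}{U(x)}-1\Big)^+ .$$

Then $D_0\le D_{1/2}\le D_1$, and $D_1$ is Catoni's difficulty. For $\theta=0$, a path has all levels at most $h$ exactly when no two consecutive vertices lie above $h$. Therefore $\max(U(x),h_0(x))$ is the least $h$ such that a path of $G^2$ inside $\{U\le h\}$ joins $x$ to $U_{\min}$. So $D_0$ is the difficulty on $G^2$, and we say that $G^2$ has a trap if $D_0>0$.

**Lemma 2.1.** *Let $D_\theta>0$ be attained at $z$. Put $g=U(z)$, $h=h_\theta(z)$ and $d=h-g$. Let $C$ be the set of vertices connected to $z$ by edges of level less than $h$. Then $U\ge g$ on $C$ and on all neighbors of $C$, and free moves do not leave $C$. In particular $z$ is a local minimum.*

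*Proof.* By the definition of $h$, the set $C$ misses $U_{\min}$ and $h_\theta\ge h$ on $C$. The choice of $z$ then gives $U\ge g$ on $C$. Every $x\in C$ lies on an edge $\{x,x'\}$ of level less than $h$; for $z$ take the loop. If $x\to y$ is free, then $U(y)\le U(x')$. So $\{x,y\}$ has level less than $h$, and $y\in C$. In particular $U(\kappa_x)\ge g$. □

For a set $B\not\ni x$, let $r_t(x,B)$ be the probability, given $Y_t=x$, that the chain enters $B$ by time $T$ without first being at $x$ again.

**Lemma 2.2.** *Let $x$ be a local minimum and let $B\not\ni x$ contain all other local minima. If $Y_0$ is a local minimum, then*

$$P(Y\text{ visits }B\text{ during }[\tau,T])\ \ge\ \tfrac12p^n\min\Big(1,\sum_{t\ge\tau}r_t(x,B)\Big).$$

*Proof.* Call the left side $P_*$. By (2), with probability at least $p^n-P_*$ the chain is at $x$ at time $t\geq\tau$ and has avoided $B$ during $[\tau,t]$. Decomposing by the last visit to $x$ before the first visit to $B$ gives $P_*\ge(p^n-P_*)\sum_{t\ge\tau}r_t(x,B)$. □

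## 3. On Schedules with Two Temperatures

We use the following case of [CC98, Theorem 6.3]; see also [FS26, Theorem 2.7].

**Theorem 3.1 (Cot and Catoni).** *Let $(R_\gamma)_{\gamma\ge0}$ be irreducible transition matrices on $X$. Suppose that $ae^{-\gamma V}\le R_\gamma\le a^{-1}e^{-\gamma V}$ entrywise, where $a>0$, $V:X^2\to[0,\infty]$, and $U(x)+V(x,y)$ is symmetric. The elevation of a path is the largest value of $U(x)+V(x,y)$ over its steps. Let $E(x)$ be the least elevation of a path from $x$ to $U_{\min}$, and assume that*

$$D=\max_{x\notin U_{\min}}\big(E(x)/U(x)-1\big)>0 .$$

*For an integer $M$ let $r=\lfloor\log^3M\rfloor$. Make $M$ steps at each of the values $\gamma=(1+(\log M)^{-2})^k$, $k=0,\dots,r-1$, in this order. Then, from any start, the probability of being outside $U_{\min}$ after these $N=Mr$ steps is at most $N^{-1/D+o(1)}$ as $M\to\infty$.*

**Theorem 3.2.** *There is a universal interlaced schedule such that $\varepsilon_T(L)\le T^{-1/D_0+o(1)}$ for every $L$ with $D_0>0$, and $\varepsilon_T(L)$ is exponentially small in $T$ for every $L$ with $D_0=0$.*

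*Proof.* A *double step* is a step at $\beta=0$ followed by a step at $\beta=\gamma$. Its kernel is $R_\gamma=qq_\gamma$. By (1) it satisfies the bounds of Theorem 3.1 with $a=p^2$ and

$$V(x,y)=\min\{U(y)-U(\kappa_u):u\in\mathcal N[x]\cap\mathcal N[y]\},\qquad\min\emptyset=\infty .$$

The quantity $U(x)+V(x,y)$ is symmetric and at least $\max(U(x),U(y))$. Conversely, if $x,y\in\mathcal N[u]$, the path $x,\kappa_u,y$ has elevation at most $\max(U(x),U(y))$. Thus $E(x)=\max(U(x),h_0(x))$ and $D=D_0$.

Call a double step *free* if $V=0$. A given free double step has probability at least $p^2$ and does not increase $U$. A *quench* is a sequence of at most $T$ double steps with $\gamma=T$. Since positive values of $V$ are at least $\delta$,

$$P(\text{a quench contains a double step that is not free})\lesssim Te^{-\delta T}. \tag{3}$$

For large $T$ take $M=\lfloor T/(4\log^3T)\rfloor$, so that $T/5\le N\le T/4$. If $T$ is odd, begin with one step at $\beta=0$. Then make $N$ double steps as in Theorem 3.1, and quench for the remaining time, which allows at least $T/5$ double steps. The values of $\gamma$ in Theorem 3.1 are at most $M$, so the schedule is interlaced. If $D_0>0$, Theorem 3.1 and (3) give the claim.

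If $D_0=0$, every $x\notin U_{\min}$ has a path of elevation $U(x)$ to $U_{\min}$. Up to its first vertex below $U(x)$ this path consists of free double steps. Iterating and erasing loops, we can reach $U_{\min}$ from anywhere by at most $n$ free double steps. Hence

$$\varepsilon_T(L)\lesssim(1-p^{2n})^{\lfloor T/(5n)\rfloor}+Te^{-\delta T}.\qquad\square$$

This exponent is optimal among interlaced schedules. The same proof gives the bound for monotone schedules, whose exponent is the one supplied by the theory of [T96].

**Theorem 3.3.** *If $D_0>0$, every interlaced schedule has $\varepsilon_T(L)\gtrsim T^{-1/D_0}$. If $D_{1/2}>0$, every monotone schedule has $\varepsilon_T(L)\gtrsim T^{-1/D_{1/2}}$.*

*Proof.* Put $\beta_{-1}=\beta_0=0$ and $\beta_{T+1}=\max_{t\le T}\beta_t$. In both cases $\beta_{t-1}\le\beta_{t+1}$, so $\sigma_t$ is nondecreasing. For $a,b\ge0$ let

$$m_{a,b}(x)=\sum_y\alpha(x,y)e^{-aU(x)-bU(y)}.$$

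Then $m_{a,b}(x)q_b(x,y)=\alpha(x,y)e^{-aU(x)-bU(y)}$, and summing over $x$ gives

$$m_{a,b}\,q_b=m_{b,a}. \tag{4}$$

Start the chain in $\pi=m_{0,0}$ and let $\mu_t$ be the law of $Y_t$. Since $m_{a,b}$ decreases in $b$, induction with (4) gives $\mu_t\ge m_{\beta_t,\beta_{t-1}}$.

Take $z,g,d,C$ from Lemma 2.1, with $\theta=0$ in the first case and $\theta=1/2$ in the second. The function $W=U-g$ is nonnegative on $C$ and its neighbors. For $x\in C$ put

$$w_t(x,y)=\alpha(x,y)e^{-\beta_tW(x)-\beta_{t+1}W(y)},\qquad\nu_t(x)=\sum_yw_t(x,y),$$

and let $\nu_t=0$ off $C$. Then $\mu_t\ge e^{-\sigma_tg}\nu_t$. For $x,y\in C$ we have $\nu_t(x)q_{\beta_{t+1}}(x,y)=w_t(x,y)\ge w_{t+1}(y,x)$. Therefore

$$\nu_{t+1}(y)\le(\nu_tq_{\beta_{t+1}})(y)+\sum_{x\notin C}w_{t+1}(y,x),\qquad y\in C. \tag{5}$$

An edge $\{y,x\}$ leaving $C$ has $\min(W(x),W(y))\ge d$ in the first case, and $W(x)+W(y)\ge2d$ in the second. In both cases $\beta_{t+1}W(y)+\beta_{t+2}W(x)\ge\sigma_{t+1}d$. So the last term of (5) has total mass at most $e^{-\sigma_{t+1}d}$.

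Let $s=\alpha(z,z)/2$, and let $\tau$ be the last $t\in[0,T]$ with $e^{-\sigma_td}\ge s/T$. Iterating (5) from time $\tau$ gives

$$2s\le\nu_T(C)\le e^{\sigma_\tau g}\mu_T(C)+s .$$

Thus $\varepsilon_T(L)\ge\mu_T(C)\ge s(s/T)^{g/d}$, and $g/d=1/D_\theta$. □

**Remark 3.4.** Suppose that distinct neighbors have distinct energies. Then $h_0<h_{1/2}$ everywhere, and $h_{1/2}(x)>U(x)$ at a non-global local minimum $x$. If such an $x$ exists, it follows that $D_0<D_{1/2}$, so the schedule of Theorem 3.2 beats every monotone one.

The gain can be from polynomial to exponential decay. Let $X$ consist of the connected spanning subgraphs of a graph with positive edge weights, let neighbors differ in one edge, and let $U$ be the excess weight over a minimum spanning tree. Edge deletions and exchanges show that $D_0=0$, whereas $D_{1/2}>0$ as soon as some spanning tree is not optimal.

## 4. On Lower Bounds for Universal Schedules

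Suppose a schedule can still empty a well at a late time. In another landscape that well may be the global minimum, and there the schedule must bring the chain back. We show that it then also refills the well in the original landscape.

Primes refer to an auxiliary landscape $L'$. Its matrix $q'$ will often be obtained by normalizing the rows of a symmetric matrix $\alpha'$ of conductances. The *basin* of a local minimum is the set of vertices from which it can be reached by free moves.

**Lemma 4.1.** *Let $L'$ have exactly two local minima $o,z$, with $U'(z)<U'(o)$, and let $B$ be the basin of $o$. For every schedule, starting point and time $\tau$,*

$$\sum_{t\ge\tau}r'_t(o,z)\ \ge\ (p')^{n'}P(Y'\text{ visits }B\text{ during }[\tau,T])-\varepsilon_T(L').$$

*Proof.* After a visit to $B$, with probability at least $(p')^{n'}$ the chain follows a shortest free path to $o$ until it arrives or time runs out. This path avoids $z$. So the right side is a lower bound for the probability of visiting $o$ during $[\tau,T]$ and ending at $z$. Decompose this event by the last visit to $o$. □

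**Lemma 4.2.** *Let $L$ and $L'$ have the same graph, the same free moves and exactly two local minima $o,z$, with $U(o)<U(z)$ and $U'(o)>U'(z)$. Suppose that $q_\beta(x,\cdot)=q'_\beta(x,\cdot)$ for all $\beta$ and all $x$ outside the basin $B$ of $o$. For a universal schedule and large $T$, either $\varepsilon_T(L)\ge1/2$, or there is a time $\tau$ with*

$$\sum_{t\ge\tau}r'_t(o,z)\gtrsim1\qquad\text{and}\qquad\varepsilon_T(L)\gtrsim\min\Big(1,\sum_{t\ge\tau}r_t(o,z)\Big). \tag{6}$$

*Proof.* The probability of visiting $B$ by time $T$, starting from $z$ at time $t$, is the same in both landscapes. If it never exceeds $1/2$, then $\varepsilon_T(L)\ge1/2$. Otherwise let $\tau$ be the last $t$ at which it does.

Start both chains at $z$ at time 0. By (2), $Y'$ visits $B$ during $[\tau,T]$ with probability at least $(p')^n/2$. Lemma 4.1 and universality give the first bound.

After a visit to $z$ during $[\tau,T]$, the chain $Y$ avoids $B$ with probability at least $p/2$. Here the factor $p$ pays for waiting one step if the visit occurs at time $\tau$. Lemma 2.2 now gives the second bound. □

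**Theorem 4.3.** *Let $L$ have exactly two local minima and $D_0>0$. For every universal schedule and every $\rho>1/D_0$ we have $\varepsilon_T(L)\gtrsim T^{-\rho}$ for large $T$.*

*Proof.* Take $z,g,h,d,C$ from Lemma 2.1 with $\theta=0$. The other local minimum $o$ is the global one. Let $B$ be its basin. Put $\lambda=1/(1+\rho)$, so that $\lambda<d/h$. We construct $L'$ as in Lemma 4.2 with

$$r'_t(o,z)\lesssim r_t(o,z)^\lambda. \tag{7}$$

This suffices. Indeed, (6) and Hölder's inequality then give $1\lesssim T^{1-\lambda}\big(\sum_{t\ge\tau}r_t(o,z)\big)^\lambda$, that is, $\sum_{t\ge\tau}r_t(o,z)\gtrsim T^{-\rho}$.

*The energy.* Let $S=\{x\notin C:U(x)<h\}$. Put $U'=h-\lambda(h-U)$ on $S$, and $U'=U$ elsewhere. Both ends of an edge leaving $C$ have energy at least $h$. So $U'=U$ on $\mathcal N[x]$ if $x\in C$. If $x\notin C$, then $U'=\phi\circ U$ on $\mathcal N[x]$, where $\phi(u)=\max(u,h-\lambda(h-u))$ has slopes $\lambda$ and $1$. Hence

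$$\lambda c\le c'\le c .$$

In particular the free moves and the local minima are unchanged. Moreover $U'(o)=(1-\lambda)h>g=U'(z)$.

Suppose $\mathcal N[x]$ meets $S$. Then $x\notin C$ and $U(\kappa_x)<h$, so every free move from $x$ leads into $S$. Further free moves stay in $S$ for the same reason, and they end at $o$. Thus $x\in B$. Consequently $U'=U$ on $\mathcal N[x]$ for all $x\notin B$.

*The conductances.* These are chosen to suppress long excursions, along which the constants in (1) would accumulate. For $x\in B$ let $j(x)<n$ be the least number of free moves leading to $o$. For $x\in B\setminus\{o\}$ choose a free move $x\to x^*$ with $j(x^*)=j(x)-1$. Give the edge $\{x,x^*\}$ the conductance $M^{n-j(x)}$, where $M\geq 1$ will be large. On all other edges and loops let $\alpha'=\alpha$.

Only edges inside $B$ have changed, so Lemma 4.2 applies. For $x\in B\setminus\{o\}$ and $y\in\mathcal N[x]\setminus\{x^*\}$ we have $\alpha'(x,y)\le\alpha'(x,x^*)/M$, and therefore

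$$q'_\beta(x,y)\le M^{-1}e^{-\beta c'(x,y)}\le(Mp)^{-1}q_\beta(x,y)^\lambda. \tag{8}$$

Define $f=1$ off $B$, $f(o)=0$, and $f(x)=(f(x^*)+n/M)/p$ on $B\setminus\{o\}$. Fix $M$ so large that $f\le1$.

*The comparison.* Let $u_t(x)$ be the probability, given $Y_t=x$, of hitting $z$ before $o$ and by time $T$. We prove by backward induction on $t$ that

$$u'_t(x)\le f(x)u_t(x)^\lambda. \tag{9}$$

This is clear if $t=T$ or $x\in\{o,z\}$. Otherwise write $\beta=\beta_{t+1}$, so that $u_t(x)=\sum_yq_\beta(x,y)u_{t+1}(y)$. For $x\notin B$ the two kernels agree, and (9) follows from $f\le1$ and Jensen's inequality. For $x\in B$ we use (8) and $u_t(x)\ge p\,u_{t+1}(x^*)$ to get

$$
\begin{aligned}
u'_t(x)&\le f(x^*)u_{t+1}(x^*)^\lambda+\frac1{Mp}\sum_y\big(q_\beta(x,y)u_{t+1}(y)\big)^\lambda\\
&\le\frac{f(x^*)+n/M}{p}\,u_t(x)^\lambda .
\end{aligned}
$$

This proves (9). Finally, $r_t(o,z)=\sum_yq_{\beta_{t+1}}(o,y)u_{t+1}(y)$, and likewise in $L'$. Since (1) gives $q'_\beta(o,y)\lesssim q_\beta(o,y)^\lambda$, we obtain (7). □

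For general landscapes we copy a single trajectory of the auxiliary chain.

**Theorem 4.4.** *Let $D_0>0$ and let $\Delta$ be the diameter of the graph. For every universal schedule and every $\rho>\Delta\max U/\delta$ we have $\varepsilon_T(L)\gtrsim T^{-\rho}$ for large $T$.*

*Proof.* Take $z,g,C$ from Lemma 2.1 with $\theta=0$, and let $F=\{x\in C:U(x)=g\}$. All neighbors of $F$ lie in $C$, and every neighbor of $C$ with energy $g$ lies in $F$. So if the chain goes from $z$ to the complement of $C$, the two steps after its last preceding visit to $F$ each cost at least $\delta$. By (1), from $z$ at time $s$ it leaves $C$ with probability at most

$$\Sigma_s=(n/p)^2\sum_{t=s+2}^Te^{-\delta\sigma_t}.$$

If $\Sigma_0\le1/2$, then $\varepsilon_T(L)\ge1/2$. Otherwise let $\tau$ be the last $s$ with $\Sigma_s>1/2$. A visit to $z$ during $[\tau,T]$ leads to failure with probability at least $p/2$. It remains to produce such a visit with probability $\gtrsim T^{-\rho}$.

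Put $\xi=\max U/\rho<\delta/\Delta$ and $M=18/p^2$. Let $L'$ be the path $0,1,\dots,\Delta+2$ with

$$U'(i)=\delta-\xi(\Delta-i)\quad(i\le\Delta),\qquad U'(\Delta+1)=\delta,\qquad U'(\Delta+2)=0 .$$

The edge $\{i-1,i\}$ has conductance $M^{\Delta+1-i}$ for $1\le i\le\Delta$. All other edges and all loops have conductance 1. The local minima are $\Delta+2$, which is global, and $0$, whose basin is $B=\{0,\dots,\Delta\}$.

For $t\le T-2$ we have $r'_t(\Delta+2,B)\gtrsim e^{-\delta\sigma_{t+2}}$. Since $\Sigma_\tau>1/2$, Lemma 2.2 shows that $Y'$, started at $\Delta+2$, visits $B$ during $[\tau,T]$ with probability $\gtrsim1$. By Lemma 4.1 and universality there is a time $s\ge\tau$ with $r'_s(0,\Delta+2)\gtrsim1/T$.

A *climb* is a trajectory that leaves $0$ at time $s$, does not return there, and stops on first reaching $\Delta$, at a time at most $T$. Let $k$ be the number of its non-free steps, and let $b$ be the sum of $\beta_t$ over these steps. The free steps are the downward ones, so there are at most $k-\Delta$ of them. Hence a climb has fewer than $2k$ steps, and at most $9^k$ climbs have a given $k$.

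Each non-free step after the first has probability at most $M^{-1}e^{-\xi\beta_t}$. So a climb has probability $\lesssim M^{-k}e^{-\xi b}=18^{-k}p^{2k}e^{-\xi b}$. The climbs have total probability $\gtrsim1/T$, and $\sum_{k\ge1}9^k18^{-k}=1$. Therefore some climb satisfies

$$p^{2k}e^{-\xi b}\gtrsim1/T .$$

Now let $Y_s$ be any vertex of $L$, and prescribe the following moves until $z$ is reached. When the climb makes a non-free step, move one edge closer to $z$. When it makes a free step, make a free move. The distance to $z$ starts at no more than $\Delta$. There are $k$ steps that decrease it and at most $k-\Delta$ that can increase it, so $z$ is reached. By (1) and $\rho>1$, these moves have probability at least

$$p^{2k}e^{-b\max U}\ge\big(p^{2k}e^{-\xi b}\big)^\rho\gtrsim T^{-\rho}.\qquad\square$$

Theorems 3.2 and 4.4 give a dichotomy. If $D_0=0$, some universal schedule converges exponentially fast. If $D_0>0$, no universal schedule converges faster than a fixed power.

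**Remark 4.5.** Universality cannot be dropped from Theorems 4.3 and 4.4. The path with energies $1,3,3,2,0$ has two local minima and $D_0=2$. Four steps with inverse temperatures $0,0,T,T$ lead from anywhere to the global minimum with probability $\gtrsim1$. From the global minimum they lead back to it, except with exponentially small probability. Repeating this block up to time $T$ makes the error exponentially small.

## 5. On Landscapes with More Than Two Wells

Theorem 4.3 does not extend to all landscapes. A barrier consisting of one high vertex is open during a quench and almost closed at a constant low temperature. It can therefore serve as a valve.

For integers $k\ge1$ and $\Lambda\ge4$, let $L_{k,\Lambda}$ consist of the path

$$o=w_0,\ s_1,\ w_1,\ \dots,\ s_k,\ w_k,\ v,\ v',\ z$$

and the additional edge $\{s_k,v'\}$. Let $q(x,\cdot)$ be uniform on $\mathcal N[x]$, and put

$$U(o)=0,\qquad U(w_i)=U(z)=1,\qquad U(v)=U(v')=2,\qquad U(s_i)=\Lambda\qquad(1\le i\le k).$$

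There are $k+2$ local minima, and $D_0=1$, $\delta=1$, $\Delta=2k+1$.

**Theorem 5.1.** *There is a universal schedule such that, for all $k\geq 1$ and $\Lambda\geq 4$,*

$$\varepsilon_T(L_{k,\Lambda})\le T^{-k(\Lambda-3)/2+o(1)}.$$

For $k=1$ there are three local minima, and the exponent exceeds $1/D_0=1$ by an arbitrary factor as $\Lambda$ grows. As $k,\Lambda\to\infty$, it comes within a factor $4+o(1)$ of the bound $(2k+1)\Lambda$ of Theorem 4.4.

*Proof.* Let $J=\lceil\log^3T\rceil$ and $\ell=\lfloor T/(6J)\rfloor$, and define $\beta$ by $e^{2\beta}=\ell\log T$. First run the schedule of Theorem 3.2 with horizon $T-3\ell J\ge T/2$. Then run $J$ rounds. Each consists of a *warm phase* of $\ell$ steps at $\beta$, followed by a quench of $\ell$ double steps.

We check universality. On any landscape, $m_{\beta,\beta}$ is invariant for $q_\beta$ by (4). Hence, for $x\in U_{\min}$,

$$q_\beta^\ell(x,y)\le m_{\beta,\beta}(y)/m_{\beta,\beta}(x)\le e^{-\beta U(y)}/\alpha(x,x).$$

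Together with (3), this shows that the rounds increase the error by $\lesssim J(\ell^{-\delta/2}+Te^{-\delta T})$, which tends to zero.

On $L_{k,\Lambda}$ we need two estimates. Both use that $o$ can be reached from every vertex other than $z$ by at most $k+1$ free double steps, taking $v$ and the $s_i$ as midpoints.

*A round started at $o$ ends elsewhere with probability $\lesssim\ell^{-k(\Lambda-3)/2}$.* Reaching $s_k$ in the warm phase requires $k$ steps of cost at least $\Lambda-1$. This has probability

$$\lesssim(\ell e^{-\beta(\Lambda-1)})^k\le\ell^{-k(\Lambda-3)/2}.$$

Otherwise the quench starts to the left of $s_k$. Free double steps then take the chain into $\{w_0,\dots,w_k\}$ and keep it there. So the quench ends at $o$, except with probability exponentially small in $\ell$.

*A round started anywhere ends at $o$ with probability $\gtrsim1/\log T$.* It suffices that the warm phase ends outside $z$ with such a probability. One free move leads to a local minimum. If this is $z$, note that the path $z,v',v,w_k$ has total cost 2. By Lemma 2.2, applied to the rest of the phase, another local minimum is then reached with probability $\gtrsim\ell e^{-2\beta}=1/\log T$.

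To get from another local minimum to $z$, the chain needs a step of cost at least 2, or two consecutive steps of cost 1. Within one phase this has probability $\lesssim\ell e^{-2\beta}\to0$. The second estimate follows.

Combining the estimates, for some $a>0$,

$$\varepsilon_T(L_{k,\Lambda})\lesssim(1-a/\log T)^J+J\ell^{-k(\Lambda-3)/2}.$$

The first term decays faster than every power of $T$, and $\ell=T^{1-o(1)}$. □

Among monotone schedules a single one has the best exponent on all landscapes of positive difficulty [CC98]. Theorems 3.2 and 3.3 show the same for interlaced schedules. We finally prove that it fails for universal ones.

Let $L^*$ be the six-cycle $o,x_1,x_2,z,y_2,y_1$ with energies $0,2,2,1,\tfrac32,21$ and with $q(x,\cdot)$ uniform on $\mathcal N[x]$. It has $D_0=1/2$. Theorem 3.2 achieves error $T^{-2+o(1)}$ on $L^*$, and Theorem 5.1 achieves error at most $T^{-9+o(1)}$ on $L_{1,21}$.

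**Theorem 5.2.** *For every universal schedule and every large $T$,*

$$\varepsilon_T(L^*)\gtrsim T^{-5/3}\qquad\text{or}\qquad\varepsilon_T(L_{1,21})\gtrsim T^{-8}.$$

*Proof.* Obtain $L'$ from $L^*$ by raising $U(o)$ to $5/4$. Lemma 4.2 applies with $B=\{o,x_1,y_1\}$, so we may assume (6). Both $r_t(o,z)$ and $r'_t(o,z)$ vanish for $t>T-3$. For $t\le T-3$, the path $o,x_1,x_2,z$ gives $r_t(o,z)\gtrsim e^{-2\sigma_{t+2}}$. Looking at the first two steps out of $o$ gives

$$r'_t(o,z)\lesssim e^{-\frac34\sigma_{t+2}}+e^{-\frac{79}4\beta_{t+1}-\frac14\beta_{t+2}}. \tag{10}$$

Put $\Sigma=\sum_{t=\tau}^{T-3}e^{-\frac34\sigma_{t+2}}$, and let $\eta>0$ be a small constant. If $\Sigma\ge\eta$, Hölder's inequality gives $\sum_{t\ge\tau}r_t(o,z)\gtrsim T^{1-8/3}$. The first alternative then follows from (6).

Suppose $\Sigma<\eta$. For small enough $\eta$, (6) and (10) yield a time $t\in[\tau,T-3]$ at which the second term of (10) is $\gtrsim1/T$. Taking eighth powers, we get

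$$e^{-21\beta_{t+1}-2\beta_{t+2}}\gtrsim T^{-8}.$$

Start the chain on $L_{1,21}$ at $o$. By (2), at time $t$ it is in $\{o,w_1,z\}$ with probability $\gtrsim1$. From $o$ or $w_1$ it can move to $s_1,v',z$ at costs at most $21,2,0$, and at $z$ it can stay for free. Hence $P(Y_{t+3}=z)\gtrsim T^{-8}$.

To get from $z$ back to $o$ by time $T$, the chain must make two consecutive steps of cost at least 1 by time $T-1$. This has probability $\lesssim\Sigma<\eta$, and so is at most $1/2$ for small $\eta$. The second alternative follows. □
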